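\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Rplus}{\mathbb{R}_{\ge 0}}
\newcommand{\graphs}{\mathcal{G}}
\newcommand{\ncgraphs}{\mathcal{G}_{\textnormal{nc}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\orank}{\overline{\xi}}
\newcommand{\prank}{\overline{\xi_f}}
\newcommand{\fcc}{\overline{\chi_f}}
\newcommand{\haemers}[1]{\mathcal{H}^{#1}_f}
\newcommand{\ket}[1]{|#1\rangle}
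\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the dichotomy for noncommutative extensions of graph parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic spectrum of graphs is the set of normalized, additive, multiplicative and monotone graph parameters, and its pointwise minimum is the Shannon capacity. Vrana proved that such a parameter has either no extension to noncommutative graphs with the same properties (for the unassisted preorder), or uncountably many, whose exponents on noiseless quantum channels fill an unbounded interval. He showed that this interval is $[1,\infty)$ for the Lov\'asz number, the projective rank of the complement and the complex fractional Haemers bound, and that the fractional clique cover number has no extension. We give a simpler proof. The dichotomy comes from a rank argument and a finite summation by parts, and all four examples are settled by comparing the parameter with $\orank$, the orthogonal rank of the complement. We also determine the interval: an element $f$ of the spectrum has an extension with exponent $\alpha\ge1$ if and only if $f(G)\le\orank(G)^\alpha$ for every graph $G$.
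\end{abstract}

\section{Introduction}

Graphs form a semiring $\graphs$ under the disjoint union and the strong product, preordered by cohomomorphisms. Building on Strassen's theory \cite{Str88}, Zuiddam \cite{Zui19} expressed the Shannon capacity \cite{Sha56} as a minimum over the \emph{asymptotic spectrum} $\Delta(\graphs,\le)$, which consists of the monotone semiring homomorphisms $\graphs\to\Rplus$. For quantum channels the role of confusability graphs is played by noncommutative graphs \cite{DSW13}. These form a larger semiring $\ncgraphs$, and Li and Zuiddam \cite{LZ21} observed that its unassisted preorder violates the hypotheses of Strassen's theory. It is therefore not automatic that $f\in\Delta(\graphs,\le)$ has an \emph{extension}, by which we always mean an element of $\Delta(\ncgraphs,\le)$ that restricts to $f$.

The extension problem was taken up by Vrana \cite{Vra22}. Write $\cI_d$ for the confusability graph of the identity channel in dimension $d$. His main result has three parts.
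\begin{enumerate}
\item Every extension $F$ of $f\in\Delta(\graphs,\le)$ has an \emph{exponent} $\alpha\ge1$, with $F(\cI_d)=d^\alpha$ for all $d$. The exponents that occur, called \emph{admissible} for $f$, form either the empty set or an unbounded interval. Thus $f$ has either no extensions or uncountably many.
\item Every $\alpha\ge1$ is admissible for the Lov\'asz number $\vartheta$, the projective rank of the complement $\prank$, and the fractional Haemers bound $\haemers{\CC}$.
\item The fractional clique cover number $\fcc$ has no extension.
\end{enumerate}
In \cite{Vra22}, a general extension theorem for preordered semirings \cite{Vra21a,Fri20} reduces the problem to the semiring $\cA$ generated by graphs and the $\cI_d$. Part (i) is then proved by decomposing large tensor powers according to types. Part (ii) uses a normal form for cohomomorphisms and a separate construction for each of the three parameters, and part (iii) uses the Frankl--R\"odl theorem \cite{FR87}. We are not aware of another proof. The recent interpolation method of Vrana and Zuiddam \cite{VZ26} also produces one-parameter families of spectral points. It is formulated for Strassen preorders, and it too rests on decompositions of large powers.

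\paragraph{Results.}
We prove (i)--(iii) as follows.
\begin{itemize}
\item Discarding the summands of quantum dimension less than $q$ is a monotone operation on $\cA$. Raising the exponent amounts to taking a positive linear combination of the values on these truncations. This finite identity replaces the type decomposition and the passage to the limit (Theorem~\ref{thm:upward}).
\item A cohomomorphism from a graph to an element of $\cA$ yields an inequality between ordinary graphs, to which $f$ itself can be applied (Lemma~\ref{lem:classical}). In place of the three constructions for (ii), we then need only the familiar fact that each of the three parameters is at most $\orank$ (Proposition~\ref{prop:three}).
\item For (iii), the rank of an inclusion matrix modulo a prime is enough (Proposition~\ref{prop:fcc}).
\end{itemize}
We keep from \cite{Vra22} the reduction to $\cA$ and two observations on Kraus operators, which are credited and proved where they occur. We also include a short proof of the case of the extension theorem that the reduction requires.

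The same arguments give somewhat more.
\begin{itemize}
\item An exponent $\alpha\ge1$ is admissible for $f$ exactly when $f\le\orank^{\,\alpha}$ (Theorem~\ref{thm:criterion}). The necessity of this condition was used in \cite{Vra22}, while its sufficiency appears to be new. Combined with the log-convexity of $\Delta(\graphs,\le)$ \cite{Vra21b}, it gives the log-convexity theorem of \cite{Vra22} at once (Corollary~\ref{cor:convex}).
\item The exponent $1$ is not admissible for $\haemers{\FF_p}$ for any prime $p\ge5$ (Proposition~\ref{prop:Fp}).
\end{itemize}

\paragraph{Organization of this paper.}
Section~\ref{sec:prelim} fixes notation and treats the extension property. Section~\ref{sec:extensions} contains the proof of (i)--(iii). In Section~\ref{sec:convexity}, which that proof does not use, we find the smallest admissible exponent and deduce log-convexity.

\section{Preliminaries}\label{sec:prelim}

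\subsection{Graphs and noncommutative graphs.}

Graphs are finite and simple, and logarithms have base $2$. For vertices, $g\simeq g'$ stands for ``adjacent or equal''. In the strong product $G\boxtimes H$ this relation is defined coordinatewise. A \emph{cohomomorphism} from $H$ to $G$ is a map $\varphi:V(H)\to V(G)$ such that $\varphi(h)\simeq\varphi(h')$ implies $h\simeq h'$, and $H\le G$ means that there is one. An \emph{orthonormal representation} of $G$ in $\CC^d$ is a family of unit vectors $(u_g)_{g\in V(G)}$ with $\braket{u_g}{u_{g'}}=0$ whenever $g\not\simeq g'$. The least $d\ge0$ for which one exists is denoted by $\orank(G)$.

A \emph{noncommutative graph} on $\CC^n$ is a linear space of operators that contains the identity and is closed under adjoints. We identify unitarily equivalent ones and allow $n=0$. For $T$ on $\CC^m$ and $S$ on $\CC^n$, a \emph{cohomomorphism} from $T$ to $S$ is a finite family of linear maps $E_i:\CC^m\to\CC^n$ with
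\begin{equation}
\sum_iE_i^*E_i=I\qquad\text{and}\qquad E_i^*SE_j\subseteq T\quad\text{for all }i,j.
\end{equation}
Its existence is denoted by $T\le S$. The examples we need are
\begin{equation}
S_G=\operatorname{span}\{\ketbra{g}{g'}:g\simeq g'\}\ \text{ on }\CC^{V(G)},\qquad \cI_d=\CC I_d\ \text{ on }\CC^d\quad(d\ge1).
\end{equation}

With the direct sum, the tensor product and $\le$, noncommutative graphs form a commutative preordered semiring $\ncgraphs$ with unit $1=\cI_1$. The map $G\mapsto S_G$ is a semiring homomorphism and an order embedding \cite{Sta16,LZ21}. We have $\cI_d\otimes\cI_{d'}=\cI_{dd'}$, as well as
\begin{align}
&S\le S\oplus T,\label{eq:summand}\\
&1\le S\le\cI_d\qquad\text{if $S$ acts on $\CC^n$ and $1\le n\le d$},\label{eq:bounded}\\
&S_G\le\cI_d\qquad\text{if $\orank(G)\le d$}.\label{eq:orank}
\end{align}
Each inequality in \eqref{eq:summand} and \eqref{eq:bounded} is witnessed by a single isometry. For \eqref{eq:orank}, which is found in \cite{Sta16}, take $E_g=\ketbra{u_g}{g}$ with an orthonormal representation $(u_g)$ in $\CC^d$. In particular $\cI_n\le\cI_d$ for $n\le d$, and $S_{\overline{K_d}}\le\cI_d$, where $\overline{K_d}$ is the edgeless graph on $d$ vertices.

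\subsection{Preordered semirings.}

For a preordered semiring $R$, let $\Delta(R,\le)$ be the set of monotone, additive and multiplicative maps $R\to\Rplus$ that send $0$ to $0$ and $1$ to $1$. The following is a special case of the extension theorem of \cite[Proposition 3]{Vra21a} and \cite{Fri20}, which \cite{Vra22} quotes without proof. A reader who accepts it may go directly to Section~\ref{sec:extensions}.

We derive it from the Schauder--Tychonoff theorem \cite{Tyc35}: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. This is the classical way to find a common eigenvector of commuting positive operators, in the tradition of Krein and Rutman \cite{KR48}; to our recollection it is applied to the semiring of tensors in \cite{Ope26}. The binomial estimate at the end is standard in Strassen's theory.

\begin{proposition}\label{prop:extension}
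If a subsemiring $R\subseteq\ncgraphs$ contains every $\cI_d$, then each $\phi\in\Delta(R,\le)$ is the restriction of an element of $\Delta(\ncgraphs,\le)$.
\end{proposition}
\begin{proof}
We write the operations as sums and products. Let $K$ be the set of monotone subadditive maps $L:\ncgraphs\to\Rplus$ with $L(1)=1$ and $L(CX)=\phi(C)L(X)$ for all $C\in R$ and $X\in\ncgraphs$. Such a map agrees with $\phi$ on $R$, so \eqref{eq:bounded} gives $1\le L(X)\le\phi(\cI_n)$ for $X$ on $\CC^n$, $n\ge1$. Hence $K$ is a convex set that is compact under pointwise convergence. It contains
\begin{equation}
L_0(X)=\inf\{\phi(B)/\phi(A):A,B\in R,\ A\ne0,\ AX\le B\}.
\end{equation}
Indeed, $L_0$ is finite by \eqref{eq:bounded}, it is monotone, $L_0(0)=0$, and $L_0(1)=1$ because $\phi$ is monotone. It is subadditive because $AX\le B$ and $A'X'\le B'$ imply $AA'(X+X')\le A'B+AB'$. For nonzero $C\in R$, multiplying $AX\le B$ by $C$ gives $L_0(CX)\le\phi(C)L_0(X)$, and reading $A(CX)\le B$ as $(AC)X\le B$ gives the reverse inequality.

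Each $Y\ne0$ defines a continuous map $\Phi_Y:K\to K$ by $(\Phi_YL)(X)=L(YX)/L(Y)$. By compactness and Zorn's lemma, there is a minimal nonempty compact convex set $K_0\subseteq K$ invariant under all these maps. Given $Y\ne0$, let $L_1\in K_0$ be a fixed point of $\Phi_Y$ and put $\lambda=L_1(Y)$. The set
\begin{equation}
\{L\in K_0:L(YX)=\lambda L(X)\text{ for all }X\}
\end{equation}
contains $L_1$, is compact and convex, and is invariant under every $\Phi_Z$. So it equals $K_0$, and taking $X=1$ shows that $\lambda=L(Y)$ for all $L\in K_0$. Thus any $F\in K_0$ is multiplicative.

Finally, apply $F$ to $\binom nkX^kY^{n-k}\le(X+Y)^n$ and sum over $k$. This gives $(F(X)+F(Y))^n\le(n+1)F(X+Y)^n$ for all $n$, so $F$ is superadditive as well as subadditive.
\end{proof}

\section{Extensions of graph parameters}\label{sec:extensions}

Fix $f\in\Delta(\graphs,\le)$. We begin with the reduction from \cite{Vra22}. Let $\cA\subseteq\ncgraphs$ be the subsemiring of all finite sums
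\begin{equation}\label{eq:expression}
S=\bigoplus_{d\ge1}S_{G_d}\otimes\cI_d,
\end{equation}
where all but finitely many of the graphs $G_d$ have no vertices.

\begin{definition}
For $S$ as in \eqref{eq:expression}, a real number $\alpha\ge0$ and an integer $q\ge1$, put
\begin{equation}
f_\alpha(S)=\sum_{d\ge1}f(G_d)d^\alpha,\qquad S_{\ge q}=\bigoplus_{d\ge q}S_{G_d}\otimes\cI_d.
\end{equation}
\end{definition}

We regard both as functions of the expression \eqref{eq:expression}. Expanding sums and products shows that $f_\alpha$ is additive and multiplicative. We call $f_\alpha$ \emph{monotone} if $T\le S$ implies $f_\alpha(T)\le f_\alpha(S)$, whichever expressions are used for $T,S\in\cA$. In that case its value does not depend on the expression (take $T=S$), and $f_\alpha\in\Delta(\cA,\le)$.

Let $F$ be an extension of $f$ and set $\alpha=\log F(\cI_2)$. Then $\alpha\ge1$, because $S_{\overline{K_2}}\le\cI_2$. Since $d\mapsto F(\cI_d)$ is multiplicative and nondecreasing, $F(\cI_d)^n$ lies between $2^{\alpha\lfloor n\log d\rfloor}$ and $2^{\alpha\lceil n\log d\rceil}$ for every $n$. Hence $F(\cI_d)=d^\alpha$, and $F$ agrees with $f_\alpha$ on $\cA$. Together with Proposition~\ref{prop:extension}, this shows that \emph{$\alpha\ge1$ is admissible if and only if $f_\alpha$ is monotone}.

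The first observation that we borrow is the comparison of ranks in \cite[Lemma 3.2]{Vra22}. There the left hand side is a single summand, and types are used to reduce to that case. The comparison works just as well for all the summands with $d\ge q$ together.

\begin{lemma}\label{lem:truncation}
If $T,S\in\cA$ and $T\le S$, then $T_{\ge q}\le S_{\ge q}$ for every $q\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:summand} there is a cohomomorphism $(E_i)$ from $T_{\ge q}$ to $S$. Every nonzero operator in $T_{\ge q}$ has rank at least $q$. If $d<q$ and $g\in V(G_d)$, the projection $P=\ketbra gg\otimes I_d\in S$ has rank less than $q$. Therefore $E_i^*PE_i\in T_{\ge q}$ vanishes, that is, $PE_i=0$. So every $E_i$ maps into the space on which $S_{\ge q}$ acts, and $(E_i)$ is a cohomomorphism to $S_{\ge q}$.
\end{proof}

\begin{theorem}\label{thm:upward}
If $f_\alpha$ is monotone and $\beta>\alpha$, then $f_\beta$ is monotone.
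\end{theorem}
\begin{proof}
The numbers $w_q=q^{\beta-\alpha}-(q-1)^{\beta-\alpha}$ are positive and satisfy $w_1+\dots+w_d=d^{\beta-\alpha}$. Hence
\begin{equation}
f_\beta(S)=\sum_{d\ge1}f(G_d)d^\alpha\sum_{q=1}^dw_q=\sum_{q\ge1}w_q\,f_\alpha(S_{\ge q}),
\end{equation}
and every term on the right is monotone in $S$ by Lemma~\ref{lem:truncation}.
\end{proof}

Extensions with different exponents are different, so part (i) is proved.

\subsection{Concrete parameters}

As in \cite{Vra22}, applying an extension to \eqref{eq:orank} gives a necessary condition:
\begin{equation}\label{eq:necessary}
\alpha\text{ is admissible for }f\quad\Longrightarrow\quad f(G)\le\orank(G)^\alpha\text{ for every graph }G.
\end{equation}
For the opposite direction we show that, when the left hand side of an inequality is a graph, each $\cI_d$ on the right can be replaced by a graph $\Gamma_d$ with $\orank(\Gamma_d)\le d$. The choice of the vectors $u_h$ below is the second observation we borrow, from the proof of \cite[Lemma 3.5]{Vra22}.

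\begin{lemma}\label{lem:classical}
Let $\alpha\ge1$ and suppose that $f(G)\le\orank(G)^\alpha$ for every graph $G$. If $H$ is a graph, $S\in\cA$ and $S_H\le S$, then $f(H)\le f_\alpha(S)$.
\end{lemma}
\begin{proof}
Write $S$ as in \eqref{eq:expression} and let $(E_i)$ be a cohomomorphism from $S_H$ to $S$. Since $\sum_iE_i^*E_i=I$, for each $h\in V(H)$ we can choose an index $i_h$, a dimension $d_h$ and a vertex $g_h\in V(G_{d_h})$ such that the component
\begin{equation}
u_h=(\bra{g_h}\otimes I_{d_h})E_{i_h}\ket h\in\CC^{d_h}
\end{equation}
is nonzero. Let $\Gamma_d$ be the graph on $\{h:d_h=d\}$ in which two distinct vertices are adjacent when their vectors are not orthogonal. Normalizing the vectors shows that $\orank(\Gamma_d)\le d$.

The map $h\mapsto(g_h,h)$ is a cohomomorphism from $H$ to $\bigsqcup_dG_d\boxtimes\Gamma_d$. Indeed, if the images of $h$ and $h'$ are adjacent or equal, then $d_h=d_{h'}=:d$, $g_h\simeq g_{h'}$, and
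\begin{equation}
0\ne\braket{u_h}{u_{h'}}=\bra hE_{i_h}^*(\ketbra{g_h}{g_{h'}}\otimes I_d)E_{i_{h'}}\ket{h'}.
\end{equation}
This is the $(h,h')$ entry of an operator in $E_{i_h}^*SE_{i_{h'}}\subseteq S_H$, so $h\simeq h'$ in $H$. Consequently $f(H)\le\sum_df(G_d)f(\Gamma_d)\le\sum_df(G_d)d^\alpha$.
\end{proof}

\begin{corollary}\label{cor:one}
If $f(G)\le\orank(G)$ for every graph $G$, then every $\alpha\ge1$ is admissible for $f$.
\end{corollary}
\begin{proof}
Let $T=\bigoplus_dS_{H_d}\otimes\cI_d\le S$ in $\cA$. The graph $H=\bigsqcup_dH_d\boxtimes\overline{K_d}$ satisfies $S_H\le T\le S$, so $f_1(T)=f(H)\le f_1(S)$ by Lemma~\ref{lem:classical}. Now apply Theorem~\ref{thm:upward}.
\end{proof}

\paragraph{Lov\'asz number, projective rank and complex fractional Haemers bound.}
We recall the definitions.
\begin{itemize}
\item $\vartheta(G)$ is the minimum of $\max_g|\braket{c}{v_g}|^{-2}$ over orthonormal representations $(v_g)$ of $G$ and unit vectors $c$ \cite{Lov79}.
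\item $\prank(G)$ is the infimum of $a/b$ over families of rank-$b$ orthogonal projections $P_g$ on $\CC^a$ with $P_gP_{g'}=0$ for $g\not\simeq g'$ \cite{MR16}.
\item $\haemers{\FF}(G)$ is the infimum of $(\rank M)/b$ over matrices $M$ over the field $\FF$ made of $b\times b$ blocks $M_{gg'}$, with $M_{gg}=I_b$ and with $M_{gg'}=0$ for $g\not\simeq g'$ \cite{Bla13,BC19}.
\end{itemize}
All of these belong to $\Delta(\graphs,\le)$ \cite{Zui19}.

\begin{proposition}\label{prop:three}
Every $\alpha\ge1$ is admissible for each of $\vartheta$, $\prank$ and $\haemers{\CC}$.
\end{proposition}
\begin{proof}
By Corollary~\ref{cor:one} we need only the well-known bounds by $\orank$. Let $(u_g)$ be an orthonormal representation of $G$ in $\CC^d$. The projections $\ketbra{u_g}{u_g}$ give $\prank(G)\le d$. The Gram matrix gives $\haemers{\CC}(G)\le d$. Lov\'asz's choice $v_g=u_g\otimes\overline{u_g}$, $c=d^{-1/2}\sum_i\ket i\otimes\ket i$ has $\braket{c}{v_g}=d^{-1/2}$ and gives $\vartheta(G)\le d$.
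\end{proof}

\paragraph{Fractional clique cover number.}
The parameter $\fcc(G)$ is the least total weight of a nonnegative weighting of the cliques of $G$ that covers each vertex with weight at least $1$. It also belongs to $\Delta(\graphs,\le)$ \cite{Zui19}. In view of \eqref{eq:necessary}, we have to show that no power of $\orank$ bounds it.

For a prime $p$, let $J_p$ be the graph on the $(2p-1)$-element subsets of $\{1,\dots,4p-1\}$ in which $A$ and $B$ are adjacent if $|A\cap B|=p-1$. Up to isomorphism, this is the graph used for Haemers bounds in \cite{BBG13} and \cite[Proposition 3.10]{Vra22}. The rank bound below is the inclusion matrix argument of Frankl and Wilson \cite{FW81}; see also \cite{Hav18}.

\begin{lemma}\label{lem:Jp}
We have $\orank(\overline{J_p})\le4p-1$. The matrix $M$ over $\FF_p$ with $M_{AB}=1$ if $A\simeq B$ in $J_p$, and $M_{AB}=0$ otherwise, has rank at most $\binom{4p-1}{p-1}$.
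\end{lemma}
\begin{proof}
Let $v_A\in\{\pm1\}^{4p}$ be equal to $+1$ exactly on $A\cup\{4p\}$. These vectors are orthogonal to the all-ones vector, and $\braket{v_A}{v_B}=4(|A\cap B|-p+1)$. This proves the first claim.

Let $W$ be the $0/1$ matrix that records which $(p-1)$-element sets (columns) lie in which vertices (rows). Then $(WW^T)_{AB}=\binom{j}{p-1}$ with $j=|A\cap B|$. Since $(p-1)!\binom j{p-1}=j(j-1)\cdots(j-p+2)$, this entry is $1$ modulo $p$ if $j\equiv-1\pmod p$ and $0$ modulo $p$ otherwise. The former case means $j\in\{p-1,2p-1\}$, that is, $A\simeq B$. So $M=WW^T$ over $\FF_p$, and $W$ has $\binom{4p-1}{p-1}$ columns.
\end{proof}

The number of vertices exceeds this rank bound by the factor
\begin{equation}\label{eq:rho}
\rho_p=\binom{4p-1}{2p-1}\Big/\binom{4p-1}{p-1}=\prod_{j=0}^{p-1}\frac{2p+1+j}{p+j}>\Big(\frac32\Big)^p.
\end{equation}

\begin{proposition}\label{prop:fcc}
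No exponent is admissible for $\fcc$.
\end{proposition}
\begin{proof}
A clique of $\overline{J_p}$ indexes an identity submatrix of $M$, so it has at most $\rank M$ vertices. Summing the covering constraints over the vertices gives $\fcc(\overline{J_p})\ge\rho_p$. By \eqref{eq:necessary}, an admissible $\alpha$ would satisfy $(3/2)^p\le(4p-1)^\alpha$ for every prime $p$, which is impossible.
\end{proof}

This completes the proof of (i)--(iii).

\paragraph{Fractional Haemers bounds in positive characteristic.}
The same lemma improves the bound of \cite[Proposition 3.10]{Vra22} and removes its assumption that a Hadamard matrix of size $4p$ exists.

\begin{proposition}\label{prop:Fp}
Let $p$ be a prime. Every admissible exponent for $\haemers{\FF_p}$ is at least $\log\rho_p/\log(4p-1)$. This number exceeds $1$ if $p\ge5$.
\end{proposition}
\begin{proof}
The diagonal of $J_p\boxtimes\overline{J_p}$ is an independent set, so $\haemers{\FF_p}(J_p)\,\haemers{\FF_p}(\overline{J_p})\ge|V(J_p)|$. The first factor is at most $\rank M$. Hence the second is at least $\rho_p$, and \eqref{eq:necessary} gives the bound. Finally, $\rho_5=143/6>19$ and $\rho_7>67>27$, while $(3/2)^p>4p-1$ for $p\ge11$.
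\end{proof}

\section{The smallest exponent and logarithmic convexity}\label{sec:convexity}

The condition in \eqref{eq:necessary} is also sufficient. To see this, we repeat the proof of Corollary~\ref{cor:one}, replacing $\overline{K_d}$ by a power of a graph on which $f$ is nearly as large as the condition permits. Put
\begin{equation}
\alpha_0(f)=\sup\left\{\frac{\log f(B)}{\log\orank(B)}:B\text{ a graph with }\orank(B)\ge2\right\}.
\end{equation}
This may be infinite, and $B=\overline{K_2}$ shows that it is at least $1$.

\begin{theorem}\label{thm:criterion}
Let $f\in\Delta(\graphs,\le)$ and $\alpha\ge1$. Then $\alpha$ is admissible for $f$ if and only if $f(G)\le\orank(G)^\alpha$ for every graph $G$. Equivalently, the set of admissible exponents is $[\alpha_0(f),\infty)$, which is empty if $\alpha_0(f)=\infty$.
\end{theorem}
\begin{proof}
A graph with $\orank(G)\le1$ is complete or has no vertices, and then $f(G)=\orank(G)\in\{0,1\}$. So the two formulations agree. By \eqref{eq:necessary} and Theorem~\ref{thm:upward}, it remains to show that $f_\alpha$ is monotone when $\alpha=\alpha_0(f)<\infty$.

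Fix a graph $B$ with $k=\orank(B)\ge2$, and write $f(B)=k^\gamma$ with $\gamma\ge0$. Let $B_d$ be the strong product of $\lfloor\log_kd\rfloor$ copies of $B$. Then $S_{B_d}\le\cI_d$ by \eqref{eq:orank}, and $f(B_d)\ge(d/k)^\gamma$. If $T=\bigoplus_dS_{H_d}\otimes\cI_d\le S$ in $\cA$, the graph $H=\bigsqcup_dH_d\boxtimes B_d$ satisfies $S_H\le T\le S$, and Lemma~\ref{lem:classical} gives
\begin{equation}
k^{-\gamma}f_\gamma(T)\le f(H)\le f_\alpha(S).
\end{equation}
The factor $k^{-\gamma}$ does not depend on $T$ or $S$. Applying the inequality to $T^{\otimes n}\le S^{\otimes n}$, taking $n$th roots and letting $n\to\infty$ removes it, so $f_\gamma(T)\le f_\alpha(S)$. Now vary $B$ so that $\gamma\to\alpha$.
\end{proof}

We use two facts from \cite{Vra21b}. First, each $f\in\Delta(\graphs,\le)$ has a \emph{probabilistic refinement} $f(G,P)>0$, defined for nonempty graphs $G$ and probability distributions $P$ on $V(G)$, with $f(G)=\max_Pf(G,P)$. Second, for $f,f'\in\Delta(\graphs,\le)$ and $\lambda\in[0,1]$ there is an $f''\in\Delta(\graphs,\le)$ with
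\begin{equation}\label{eq:mixture}
f''(G,P)=f(G,P)^\lambda f'(G,P)^{1-\lambda}\qquad\text{for all $G$ and $P$}.
\end{equation}
The log-convexity of $\Delta(\cA,\le)$ \cite[Theorem 4.2]{Vra22} amounts to the following statement.

\begin{corollary}\label{cor:convex}
Let $f,f',f''$ and $\lambda$ be as in \eqref{eq:mixture}. If $\alpha$ is admissible for $f$ and $\alpha'$ is admissible for $f'$, then $\lambda\alpha+(1-\lambda)\alpha'$ is admissible for $f''$.
\end{corollary}
\begin{proof}
Maximizing \eqref{eq:mixture} over $P$ gives $f''(G)\le f(G)^\lambda f'(G)^{1-\lambda}\le\orank(G)^{\lambda\alpha+(1-\lambda)\alpha'}$ for every nonempty $G$, so Theorem~\ref{thm:criterion} applies.
\end{proof}

\section{Comments}

\begin{enumerate}
\item Corollary~\ref{cor:one} does not depend on how $f$ is defined, so it also covers spectral points found after \cite{Vra22}. For example, Mghirbi and Douglas \cite{MD26} construct a family of spectral points indexed by R\'enyi orders in $[0,2]$ and show that all of them are at most $\prank$. Each of them therefore has extensions with every exponent in $[1,\infty)$.
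\item By Theorem~\ref{thm:criterion}, the image of the restriction map $\Delta(\ncgraphs,\le)\to\Delta(\graphs,\le)$ consists of the spectral points that are bounded by some power of $\orank$. Whether $\haemers{\FF_p}$ has any extension is thus a question about ordinary graphs. We do not settle it here.
\item Proposition~\ref{prop:extension} is not constructive. Our proof therefore does not solve the problem, posed in \cite{Vra22}, of finding explicit extensions with exponent $1$.
\end{enumerate}

\end{document}
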